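# Learning Assortments under the Multinomial Logit Model with Unknown Consideration Depths: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

We study how quickly a retailer can learn what to offer when customers have logit preferences but may refuse products that are low in their rankings. The $n$ products have independent Gumbel utilities with a common scale. A customer buys her best offered product with a probability that is an unknown monotone function of its utility and of its rank among all products, offered or not. This class includes the multinomial logit model with endogenous consideration sets of Bai, Feldman, Topaloglu and Wagner, with any distribution of consideration depths. For any family of feasible assortments and any positive preference weights, we show that adaptive offers to $\widetilde O(n/\epsilon^2+n^2/\epsilon)$ customers suffice to estimate the choice probabilities of all feasible assortments within $\epsilon$. For revenues in $[0,1]$, we give a policy with regret $\widetilde O(\sqrt{nT}+n^2)$ over $T$ customers. In the worst case over feasible families, the first bound is tight up to logarithmic factors, and so is the second once $T\ge n^2$, even under the standard multinomial logit model. In contrast, estimating the depth distribution can take exponentially many customers. Our guarantees are statistical. The running time is polynomial in the number of feasible assortments, which can be exponential in $n$.

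## 1. Introduction

A richer choice model helps a retailer only if she can learn it from the sales that she observes. Bai et al. (2021) enrich the multinomial logit model by giving each customer a consideration depth, so that she ignores every alternative outside her few most preferred ones. They show that this feature changes the optimal assortment and improves predictions. Their theory takes the parameters as known. To fit the model, they find local maxima of a non-concave likelihood, and they leave better estimation methods as an open direction.

There are reasons to expect that consideration depths are expensive to learn. The demand for an assortment depends on the products that are not offered, because those products use up the customer's attention. Rankings and depths are never observed. Moreover, very different depth distributions can produce almost identical sales. We show that, up to logarithmic factors, none of these difficulties increases the worst-case cost of learning. This conclusion holds for an infinite-dimensional class of models, where the decision to buy can depend in any monotone way on the utility and the rank of the best offered product.

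**Main Contributions:** We determine the minimax sample complexity and regret for this class, up to logarithmic factors. Throughout, $\widetilde O$ hides such factors.

*Low-Dimensional Representation.* Among assortments of comparable total weight, the purchase probability is nearly a linear function of polylogarithmically many known features of the offered weights (Theorem 4.1). The depth distribution and the unoffered products enter only through the coefficients. The representation remains accurate when the features are computed from estimated weights.

*Estimation and Regret.* We estimate the choice probabilities of all feasible assortments within $\epsilon$ using $\widetilde O(n/\epsilon^2+n^2/\epsilon)$ customers, offering only feasible assortments (Theorem 5.1). The procedure uses counting and linear algebra in place of likelihood maximization. For revenues in $[0,1]$, it yields regret $\widetilde O(\sqrt{nT}+n^2)$ (Theorem 5.2). We need no bounds on the preference weights and no structure on the feasible family, but the procedure enumerates this family.

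*Limits of Learning.* For suitable feasible families, the standard multinomial logit model already requires $\Omega(n/\epsilon^2+n^2/\epsilon)$ customers and regret $\Omega(\min\{T,\sqrt{nT}+n^2\})$ (Theorem 7.2). Recovering a distribution over $m$ depths can take $2^{m-3}$ customers (Theorem 3.1), so our bounds cannot come from recovering the parameters. If customers may react to which products they prefer, rather than to how many, then regret $\mathrm{poly}(n)\sqrt T$ is impossible (Theorem 7.3).

**Related Literature:** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) study assortment decisions with learning under the multinomial logit model. Agrawal et al. (2019) obtain regret $\widetilde O(\sqrt{nT})$ when no product has a larger weight than the no-purchase option. Without this assumption, their bound grows with the weights. Chen and Wang (2018) give an $\Omega(\sqrt{nT})$ lower bound under a cardinality limit of at most $n/4$. Zhang et al. (2026) treat the contextual multinomial logit model. Chen et al. (2021) and Li et al. (2025) consider the nested logit and Markov chain models. Chierichetti et al. (2026) learn all choice probabilities of a standard multinomial logit model from nearly linearly many samples when any assortment can be queried. We are not aware of an earlier regret or sample complexity guarantee for the model of Bai et al. (2021).

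Several of our tools come from other work. Diakonikolas et al. (2016) use the sparsity of the Fourier transform of a sum of independent integer random variables to learn such sums. We use this sparsity to remove the offered products from a sum that we never observe. Hendrickx et al. (2020) analyze least squares on log-ratios of comparison counts through effective resistances. Removing the bias of the logarithm of a count with harmonic numbers is familiar from entropy estimation; see Grassberger (2003). We also use the barycentric spanners of Awerbuch and Kleinberg (2008), and elimination with approximately linear rewards as in Lattimore et al. (2020).

**Organization:** Section 2 describes the choice model, and Section 3 formulates the learning problems. Section 4 gives the low-dimensional representation. Section 5 derives the upper bounds from two parts, which we establish in Section 6. Section 7 gives the lower bounds, and Section 8 concludes.

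## 2. Multinomial Logit Model with an Unknown Acceptance Rule

We index the products by $N=\{1,\ldots,n\}$ with $n\ge2$. Their utilities $U_i$ are independent Gumbel random variables with location-scale parameters $(\mu_i,1)$. The preference weights are $v_i=e^{\mu_i}$, and $V(S)=\sum_{i\in S}v_i$. We work with $\tau_i=e^{-U_i}$, which is exponential with rate $v_i$, so smaller values are preferred. For $A\subseteq N$, let $K_A(t)=|\{j\in A:\tau_j\le t\}|$.

An *acceptance rule* is any function $\alpha:(0,\infty)\times\{0,\ldots,n\}\to[0,1]$ that is nonincreasing in both arguments. When offered a nonempty assortment $S$, a customer finds the product $i\in S$ with the smallest $\tau_i$. She buys it with probability $\alpha(\tau_i,K_{N\setminus S}(\tau_i))$ and leaves otherwise. The second argument counts the products that she prefers to $i$. Three examples show the scope of this definition.

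- **(Standard Model)** Setting $\alpha(t,k)=e^{-t}$ gives the multinomial logit model with a no-purchase weight of one.
- **(Consideration Depths)** Setting $\alpha(t,k)=e^{-t}\,\mathbb P\{Y>k\}$ gives the model of Bai et al. (2021) with consideration depth $Y$.
- **(Unobserved Alternatives)** Let $U_0$ be the no-purchase utility. Suppose that there are further unavailable alternatives, unknown to the retailer, and that $Z(u)$ of them have utility above $u$. Any joint distribution of $(U_0,Y,Z)$ that is independent of the product utilities gives the rule $\alpha(e^{-u},k)=\mathbb P\{U_0<u,\ k+Z(u)<Y\}$.

Conditioning on $\tau_i$, the choice probability of $i\in S$ is $\phi_i(S)=v_i\,F(S)$, where

$$F(S)=\int_0^\infty e^{-V(S)t}\,\mathbb E\{\alpha(t,K_{N\setminus S}(t))\}\,dt=\int_0^\infty\mathbb E\{\alpha(t,K_N(t))\,\mathbf 1(K_S(t)=0)\}\,dt.\tag{1}$$

We set $\phi_i(S)=0$ for $i\notin S$. The purchase probability is $Q(S)=V(S)\,F(S)$. Given a purchase, the customer chooses $i$ with probability $v_i/V(S)$.

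The purchase probability is not a function of $V(S)$, but the next lemma shows that $V(S)$ determines it up to a constant factor. Let $\bar\alpha(t)=\mathbb E\{\alpha(t,K_N(t))\}$, which is nonincreasing, and let $G(V)=\int_0^{1/V}\bar\alpha(t)\,dt$.

**Lemma 2.1 (Comparison of Assortments)** *For nonempty $S$, we have $G(V(S))/e\le F(S)\le2\,G(V(S))$. If $V(S)\le V(S')$, then $Q(S)\le6\,Q(S')$ and $F(S')\le6\,F(S)$.*

*Proof:* Write $V=V(S)$ and $t_0=1/V$, and let $I(t)$ be the common integrand in (1). The first expression gives $I(t)\ge e^{-Vt}\bar\alpha(t)$, which proves the lower bound. The second gives $I(t)\le\bar\alpha(t)$. Since $e^{Vt}I(t)$ is nonincreasing, we have $I(t)\le e^{-V(t-t_0)}\bar\alpha(t_0)$ for $t\ge t_0$. Thus, $F(S)\le G(V)+t_0\,\bar\alpha(t_0)\le2\,G(V)$.

The function $G(V)$ is nonincreasing. The function $V\,G(V)$ is the average of $\bar\alpha$ over $[0,1/V]$, so it is nondecreasing. The remaining claims follow because $2e<6$. ■

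## 3. Learning Problems

We know a family $\mathcal F$ of nonempty feasible assortments and the revenues $r_i\in[0,1]$. We know neither $v$ nor $\alpha$. Independent customers arrive one at a time. We offer each one an assortment in $\mathcal F$, possibly depending on the history, and observe which product she buys, if any. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Estimation Problem:** Using as few customers as possible, compute vectors $\widehat\phi(S)$ such that $\|\widehat\phi(S)-\phi(S)\|$ is small for all $S\in\mathcal F$ simultaneously.

**Regret Problem:** Letting $\mathsf{Rev}(S)=\sum_{i}r_i\,\phi_i(S)$, offer $S_1,\ldots,S_T$ to minimize $T\max_{S\in\mathcal F}\mathsf{Rev}(S)-\sum_{t=1}^T\mathbb E\{\mathsf{Rev}(S_t)\}$.

A natural plan is to recover the parameters first. The next theorem shows how costly this plan can be.

**Theorem 3.1 (Cost of Recovering Depths)** *Let $2\le m\le n$, and consider the model with consideration depths where all weights are known to be one. There are two depth distributions with disjoint supports in $\{1,\ldots,m\}$ such that any adaptive procedure that identifies the true one with probability at least $3/4$ needs at least $2^{m-3}$ customers.*

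*Proof:* The first distribution puts probability $2^{2-m}\binom{m-1}{k-1}$ on each odd depth $k$, and the second does the same on each even depth. Fix $S$. The $n+1$ alternatives are ranked uniformly at random. Call a position a miss if it holds an unoffered product, and let $p_k$ be the probability that the first $k$ positions are misses. A customer with depth $k$ buys each product in $S$ with probability $(1-p_k)/(|S|+1)$. The averages of $p_k$ under the two distributions differ by

$$2^{2-m}\sum_{j=0}^{m-1}(-1)^j\binom{m-1}{j}\,p_{j+1}.$$

By exchangeability and inclusion-exclusion, the sum is the probability that position one is a miss and positions $2,\ldots,m$ are not, so it lies in $[0,1]$. Thus, the two choice distributions are within $2^{2-m}$ in total variation for every $S$. Histories of $T$ customers are then within $T\,2^{2-m}$, whereas the procedure needs a distance of at least $1/2$. ■

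## 4. Low-Dimensional Representation of Purchase Probabilities

In this section, we show that a small number of coefficients summarize everything about the acceptance rule and the unoffered products that affects sales. Let $v_S\in\mathbb R^n_+$ agree with $v$ on $S$ and vanish elsewhere. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

**Theorem 4.1 (Stable Linear Representation)** *For each integer $L\ge\max\{2,\ln n\}$, there is an explicit map $\Psi:\{x\in\mathbb R^n_+:1\le\|x\|\le2\}\to\mathbb R^d$ with $d\lesssim L^8$ that has the following property. For every model $(v,\alpha)$ and every scale $\lambda>0$, there exists $\theta\in\mathbb R^d$ such that*

$$|Q(S)-\theta^\top\Psi(x)|\ \lesssim\ L^6\,\delta\,Q(S)+L\,2^{-L}$$

*for all $S$ and all $x$ in the domain that satisfy $\|x-v_S/\lambda\|\le\delta\le L^{-3}$.*

The generating function of $K_{N\setminus S}(t)$ is that of $K_N(t)$ divided by that of $K_S(t)$. The numerator is unknown, but it is the same for all assortments. The denominator involves only offered products. The proof shows that it suffices to evaluate this ratio at a few points, chosen to avoid the zeros of the denominator.

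*Proof:* Replacing $v$ by $v/\lambda$ and $\alpha(t,k)$ by $\alpha(t/\lambda,k)$ does not change the choice probabilities, so we take $\lambda=1$. Then $V=V(S)$ lies in $[3/4,3]$. Lemma 2.1 and the monotonicity of $G(V)$ and $V\,G(V)$ give $G(1)\lesssim Q(S)$.

*Truncating the acceptance rule.* Let $\sigma(t)=\min\{1,2\,\bar\alpha(t/L)\}$ and $\alpha'(t,k)=\min\{\alpha(t,k),\sigma(t)\}$. View $\tau_i$ as the first point of a Poisson process with rate $v_i$, and split $[0,t]$ into $L$ equal intervals. For each interval, count the products that have a point in it. These counts are independent copies of $K_N(t/L)$, and none exceeds $K_N(t)$. Thus, $\alpha(t,K_N(t))$ is at most the minimum of $L$ independent copies of $\alpha(t/L,K_N(t/L))$. By Markov's inequality, it exceeds $\sigma(t)$ with probability at most $2^{-L}$.

The times $t>L$ contribute at most $e^{-VL}\le2^{-L}$ to $Q(S)$. Using both expressions in (1), we get

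$$Q(S)=\int_0^L Ve^{-Vt}\,\mathbb E\{\alpha'(t,K_{N\setminus S}(t))\}\,dt+O(L\,2^{-L}),\qquad\int_0^L\sigma(t)\,dt\le2L\,G(1)\lesssim L\,Q(S).\tag{2}$$

*Keeping few frequencies.* Fix $t\in(0,L]$, and let $s^2$ be the variance of $K_N(t)$. The mean and variance of $K_S(t)$ are at most $Vt\le3L$. By Bernstein's inequality, $K_{N\setminus S}(t)$ is within $4L(1+s)$ of $\mathbb E\{K_N(t)\}$ with probability at least $1-2e^{-L}$.

Let $P$ be the smallest power of three that is at least $10L(1+s)$. Restrict $\alpha'(t,\cdot)$ to the $P$ integers closest to $\mathbb E\{K_N(t)\}$, using zero where it is undefined, and extend it periodically. This changes the expectation in (2) by at most $2e^{-L}$. The extension does not depend on $S$. It has the form $\sum_{|j|<P/2}\widehat\alpha_j\,z_j^k$, where $z_j=\exp(2\pi\sqrt{-1}\,j/P)$ and $|\widehat\alpha_j|\le\sigma(t)$. Letting $g_z(y)=e^{-y}+z\,(1-e^{-y})$, its expectation at $k=K_{N\setminus S}(t)$ is

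$$\sum_{|j|<P/2}\widehat\alpha_j\prod_{i\in N\setminus S}g_{z_j}(v_it),\qquad\text{where}\quad|g_{z_j}(y)|^2=1-4e^{-y}(1-e^{-y})\sin^2(\pi j/P).\tag{3}$$

We drop the terms with $|j|>60L^2$. If $s^2<6L$, then $P<120L^2$ and there are no such terms. Otherwise, $K_{N\setminus S}(t)$ has variance at least $s^2/2$, and $P\le60Ls$. Since $|\sin(\pi j/P)|\ge2|j|/P$, the product in (3) has modulus at most $\exp(-4s^2j^2/P^2)\le\exp(-j^2/(900L^2))$. The dropped terms therefore add up to $O(e^{-4L^2})$.

Let $\mathcal Z$ contain all points $\exp(2\pi\sqrt{-1}\,j/P)$ such that $P\le30L(1+\sqrt n)$ is a power of three, $|j|<P/2$ and $|j|\le60L^2$. This set does not depend on the model, contains every frequency that we kept, and has size $O(L^3)$. Letting $\gamma=1/(240L^2)$, we have

$$|g_z(y)|\ge\gamma\qquad\forall\,z\in\mathcal Z,\ y\ge0.\tag{4}$$

Indeed, (3) gives $|g_{z_j}(y)|\ge\cos(\pi j/P)$. If $P\ge240L^2$, then this cosine is at least $\cos(\pi/4)$. Otherwise, since $P$ is odd, it is at least $\sin(\pi/(2P))\ge1/P\ge\gamma$.

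*Separating the offered products.* By (4), we can define

$$\psi_z(t;x)=\frac{\|x\|\,e^{-\|x\|t}}{\prod_{i\in N}g_z(x_it)}.$$

For each frequency $z_j$ kept at time $t$, let $\theta_{z_j}(t)=\widehat\alpha_j\prod_{i\in N}g_{z_j}(v_it)$. Set $\theta_z(t)=0$ for all other $z\in\mathcal Z$. These coefficients do not depend on $S$ and have modulus at most one, and $O(L^2)$ of them are nonzero at each $t$. Since $g_z(0)=1$, we have shown that

$$Q(S)=\int_0^L\sum_{z\in\mathcal Z}\theta_z(t)\,\psi_z(t;v_S)\,dt+O(L\,2^{-L}),\qquad|\theta_z(t)\,\psi_z(t;v_S)|\le3\,\sigma(t).\tag{5}$$

The function $g_z$ is 2-Lipschitz on $[0,\infty)$. By (4), the ratios $g_z((v_S)_it)/g_z(x_it)$ differ from one by amounts that add up to at most $2L\delta/\gamma\lesssim L^3\delta$. Since $\delta\le L^{-3}$, it follows that $\psi_z(t;x)=(1+O(L^3\delta))\,\psi_z(t;v_S)$. Replacing $v_S$ by $x$ thus changes the integral in (5) by $O(L^5\delta\int_0^L\sigma(t)\,dt)$, which is $O(L^6\delta\,Q(S))$ by (2).

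*Discretizing time.* We have $|g_z(y)|\ge\gamma^{4y}$ for all $y\ge0$. For $y\ge1/4$ this follows from (4), and for $y<1/4$ it follows from $|g_z(y)|\ge1-2y\ge e^{-4y}$. Hence, the denominator of $\psi_z(t;x)$ has modulus at least $\gamma^{8L}$ for $t\in[0,L]$.

If a complex $t'$ is within $\gamma/20$ of such a $t$, then $|g_z(x_it')-g_z(x_it)|\le\gamma x_i/5$. By (4), the denominator keeps at least a fraction $\prod_i(1-x_i/5)\ge3/5$ of its modulus. So $\psi_z(\cdot\,;x)$ is analytic on this disc and bounded there by $5\gamma^{-8L}$. By Cauchy's estimates, its Taylor polynomial of some degree $O(L^2)$ is accurate within $2^{-2L}$ on the concentric disc of half the radius.

Cover $[0,L]$ by $O(L^3)$ of the smaller discs. Let $\Psi(x)$ list the real and imaginary parts of the Taylor coefficients for all discs and all $z\in\mathcal Z$, which gives $O(L^8)$ entries. Substituting the Taylor polynomials into the integral adds an error of $O(L^32^{-2L})=O(L\,2^{-L})$. The real part of the result is a linear function of $\Psi(x)$ whose coefficients depend on neither $S$ nor $x$. ■

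## 5. Estimation Procedure and Regret

To apply Theorem 4.1, we need the weights in each assortment up to a common scale. We obtain them in two parts, which we state here and establish in Section 6.

Fix $\epsilon,\beta\in(0,1/2]$ and let $L=\lceil C_0\ln(n/(\epsilon\beta))\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants in $\lesssim$ do not depend on $C_0$. By Bernstein's inequality, a binomial or Poisson count $X$ with mean $\nu$ satisfies

$$|X-\nu|\ \le\ \sqrt{2\nu L}+L\ \le\ \nu/2+2L\tag{6}$$

with probability at least $1-2e^{-L}$. Under (6), $X\ge4L$ implies $X/3\le\nu\le3X$, and $X<4L$ implies $\nu\le12L$.

We halt the procedure if it reaches a budget of $O(L^{10}(n/\epsilon^2+n^2/\epsilon))$ customers. The analysis uses concentration events that each fail with probability $O(e^{-L})$. Their number is polynomial in $n$ and the budget, and it does not depend on $|\mathcal F|$. For large $C_0$, they all hold with probability at least $1-\beta$, and the budget is less than $2^{L-1}$. We argue on the event that they all hold, in which case the budget is never reached.

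**Part 1. Coarse Estimates:** Using $O(L^4n^2/\epsilon)$ customers, we label each assortment in $\mathcal F$ as discarded or retained, with the following properties.

- **(Separation)** Discarded assortments have $Q(S)\lesssim L^4\epsilon$. Retained ones have $Q(S)\gtrsim L^4\epsilon$.
- **(Constant Factor Accuracy)** For each retained $S$, we know a nonempty set $S^+\subseteq S$ and numbers $c_i(S)\ge\epsilon/n$ for $i\in S^+$ that add up to at most one. They satisfy $c_i(S)\asymp\phi_i(S)$, and $\sum_{i\in S\setminus S^+}\phi_i(S)\lesssim\epsilon$.

**Part 2. Relative Weights:** Using $O(L^3(n/\epsilon^2+n^2/\epsilon))$ more customers, we find for each retained $S$ an anchor $b\in S^+$ and a vector $x(S)\in\mathbb R^n_+$ with $x_b(S)=1$ such that

$$\Big\|x(S)-\frac{v_S}{v_b}\Big\|\ \lesssim\ \frac{\epsilon}{Q(S)}\,\frac{V(S)}{v_b}.\tag{7}$$

The relative error in (7) is larger for assortments that rarely sell. The factor $Q(S)$ in Theorem 4.1 offsets exactly this loss. We never need to compare the weights of different anchors, because each anchor gets its own coefficients.

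**Theorem 5.1 (Sample Complexity)** *For any family $\mathcal F$ and any $\eta,\beta\in(0,1/2]$, there is a procedure that offers only assortments in $\mathcal F$ and uses*

$$O\Big(\Big(\frac n{\eta^2}+\frac{n^2}\eta\Big)\log^{38}\frac n{\eta\beta}\Big)$$

*customers. For all positive weights and all acceptance rules, with probability at least $1-\beta$, its output satisfies $\|\widehat\phi(S)-\phi(S)\|\le\eta$ for every $S\in\mathcal F$.*

*Proof:* Run Parts 1 and 2. For discarded assortments, output zero, which has error $O(L^4\epsilon)$.

For retained assortments, $\epsilon/Q(S)\lesssim L^{-4}$, so (7) gives $1\le\|x(S)\|\asymp V(S)/v_b=Q(S)/\phi_b(S)\lesssim n/\epsilon$. Put $S$ in the cell $(b,j)$, where $b$ is its anchor and $j=\lfloor\log_2\|x(S)\|\rfloor$. There are $O(nL)$ cells. Let $\Psi_S=\Psi(2^{-j}x(S))$. By (7), Theorem 4.1 applies with $\lambda=2^jv_b$ and $\delta\lesssim\epsilon/Q(S)$, which is at most $L^{-3}$ for large $C_0$. Thus, each cell has a single vector $\theta$ such that all of its assortments satisfy

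$$|Q(S)-\theta^\top\Psi_S|\lesssim L^6\epsilon.\tag{8}$$

In each cell, pick at most $d$ assortments $S_1,S_2,\ldots$ such that every $\Psi_S$ in the cell equals $\sum_\ell\kappa_\ell(S)\,\Psi_{S_\ell}$ with $|\kappa_\ell(S)|\le2$. By Cramer's rule, a basis of maximum volume among these vectors has this property. Awerbuch and Kleinberg (2008) show how to find a basis with this property in polynomial time.

Offer each $S_\ell$ to $\lceil L/\epsilon^2\rceil$ customers. By (6), the fraction $\widehat Q_\ell$ who buy is within $O(\epsilon)$ of $Q(S_\ell)$. Output

$$\widehat Q(S)=\sum_\ell\kappa_\ell(S)\,\widehat Q_\ell,\qquad\widehat\phi(S)=\widehat Q(S)\,\frac{x(S)}{\|x(S)\|}.$$

Applying (8) to $S$ and to each $S_\ell$ gives $|\widehat Q(S)-Q(S)|\lesssim d\,L^6\epsilon\lesssim L^{14}\epsilon$. By (7), the vector $x(S)/\|x(S)\|$ is within $O(\epsilon/Q(S))$ of $v_S/V(S)$. Since $\phi(S)=Q(S)\,v_S/V(S)$, we get $\|\widehat\phi(S)-\phi(S)\|\lesssim L^{14}\epsilon$.

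The last step uses $O(nL\cdot d\cdot L/\epsilon^2)=O(L^{10}n/\epsilon^2)$ customers, so the total is within the budget. Taking $\epsilon=\eta/(C\ln(n/(\eta\beta)))^{14}$ for a large constant $C$ proves the result. ■

Counting real arithmetic and elementary functions as single operations, the running time is polynomial in $n$, $|\mathcal F|$, $1/\eta$ and $\log(1/\beta)$. Because Theorem 5.1 holds for every family, we can apply it to the assortments that still appear to be nearly optimal.

**Theorem 5.2 (Regret)** *For any family $\mathcal F$, revenues in $[0,1]$ and horizon $T\ge2$, there is a policy whose regret is $O((\sqrt{nT}+n^2)\log^{39}(nT))$ for all positive weights and all acceptance rules.*

*Proof:* Start with $\mathcal F_1=\mathcal F$. In phase $j=1,\ldots,\lceil\log_2T\rceil$, apply Theorem 5.1 to $\mathcal F_j$ with $\eta_j=2^{-j}$ and $\beta=1/T^2$. Let $\mathcal F_{j+1}$ contain the assortments in $\mathcal F_j$ whose estimated revenue is within $2\eta_j$ of the largest estimate. If customers remain after the last phase, then offer any surviving assortment.

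The event that some phase fails contributes at most one to the regret. Otherwise, each estimated revenue in phase $j$ is accurate within $\eta_j$. An optimal assortment therefore always survives, and every assortment in $\mathcal F_{j+1}$ is within $4\eta_j$ of optimal. Each customer in phase $j$ thus contributes at most $8\eta_j$, so the whole phase contributes $O((n/\eta_j+n^2)\log^{38}(nT))$.

Adding over the phases with $\eta_j\ge\sqrt{n/T}$ gives the stated bound. Every other customer contributes at most $8\sqrt{n/T}$. ■

## 6. Coarse Estimates and Relative Weights

We now establish the two parts. Throughout, $h(k)=1+\frac12+\cdots+\frac1k$ and $h(0)=0$.

### 6.1 Constructing the Coarse Estimates

We record some of the purchases. For $i\ne j$, let $w_{ij}$ be the number of recorded purchases of $i$ from assortments that contain $j$. Whether we record a purchase will not depend on which product is bought. Hence, the successive comparisons of $i$ and $j$ are independent trials that $i$ wins with probability $v_i/(v_i+v_j)$. We apply (6) to every initial segment of each such sequence. Define

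$$D(S)=\min_{a\in S}\ \sum_{i\in S\setminus\{a\}}\frac1{1+w_{ai}}.$$

For $\delta\le1$, we say that $S$ is *$\delta$-resolved* if $D(S)\le\delta/(5L)$. Recording a purchase from $S$ increases the potential $\sum_{i\ne j}h(w_{ij})$ by at least $D(S)$, whichever product is bought. Within our budget, this potential is at most $n^2L$.

**Lemma 6.1 (Resolved Assortments)** *Let $S$ be $\delta$-resolved, and let $a$ attain the minimum in $D(S)$. Let $S^0$ contain $a$ and the other products $i\in S$ with $w_{ia}\ge4L$. Set $\rho_a=1$, and set $\rho_i=w_{ia}/w_{ai}$ for the other $i\in S^0$. Then $\rho_i\asymp v_i/v_a$ for $i\in S^0$, and $V(S\setminus S^0)\lesssim\delta\,v_a$. In particular, $\rho(S)=\sum_{i\in S^0}\rho_i$ satisfies $\rho(S)\asymp V(S)/v_a$.*

*Proof:* Since $D(S)\le1/(5L)$, every $i\in S\setminus\{a\}$ has $w_{ai}\ge4L$. If $w_{ia}\ge4L$ as well, then (6) shows that $\rho_i$ is within a factor of nine of $v_i/v_a$. Otherwise, (6) gives $v_i/v_a\le36L/w_{ai}$. These upper bounds add up to $O(L\,D(S))=O(\delta)$. ■

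Assortments that rarely sell cannot be resolved quickly, and there may be exponentially many of them. In the next proposition, we use Lemma 2.1 to discard them without trying each one.

**Proposition 6.2 (Coarse Estimates)** *There is a procedure that satisfies Part 1.*

*Proof:* The procedure has three steps.

*Screening.* Start with $u_i=1$ for all $i\in N$. While some $S\in\mathcal F$ has $\sum_{i\in S}u_i>22\epsilon$ and is not 1-resolved, offer it to $\lceil L/\epsilon\rceil$ customers. If anyone buys, then record the first purchase. Otherwise, call $S$ *quiet* and offer it to $M_0=\lceil nL/\epsilon\rceil$ more customers. Letting $X_i$ of these customers buy $i$, replace $u_i$ by $\min\{u_i,(2X_i+4L)/M_0\}$ for each $i\in S$.

Each recorded purchase raises the potential by more than $1/(5L)$, so there are at most $5n^2L^2$ such rounds. An assortment with $Q(S)>\epsilon$ is declared quiet with probability at most $e^{-L}$, so we may assume that quiet assortments have $Q(S)\le\epsilon$. For these assortments, (6) gives

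$$\phi_i(S)\ \le\ (2X_i+4L)/M_0\ \le\ 3\,\phi_i(S)+8\epsilon/n.$$

A quiet round therefore reduces $\sum_{i\in S}u_i$ to at most $11\epsilon$, so it at least halves some $u_i$. Since $u_i\ge2\epsilon/n$ always, there are at most $nL$ quiet rounds. In total, screening uses $O(L^3n^2/\epsilon)$ customers.

When the loop ends, discard every $S$ with $\sum_{i\in S}u_i\le22\epsilon$. Consider such an $S$. If $V(S)\le V(S')$ for some quiet $S'$, then Lemma 2.1 gives $Q(S)\le6\epsilon$. Otherwise, it gives $F(S)\le6\,F(S')$ for every quiet $S'$. In that case, $\phi_i(S)\le6u_i$ for all $i\in S$, so $Q(S)\le132\epsilon$.

*Measuring purchase probabilities.* The remaining assortments are 1-resolved. Using the notation of Lemma 6.1, group them by $a$ and $\lfloor\log_2\rho(S)\rfloor$. Since $1\le\rho(S)\le2^L$, there are $O(nL)$ groups. Within a group, the values $V(S)$ agree up to a constant factor. By Lemma 2.1, so do the values $Q(S)$.

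Offer one member of each group to $\lceil L/\epsilon\rceil$ customers. For every $S$ in the group, let $q(S)$ be the fraction who buy. Discard the group if this fraction is below $L^4\epsilon$, and retain it otherwise. By (6), the separation property holds, and retained assortments satisfy $q(S)\asymp Q(S)$.

*Refining.* While some retained $S$ is not $(\epsilon/q(S))$-resolved, offer it to $\lceil L^2/q(S)\rceil$ customers and record the first purchase. There is a purchase with probability at least $1-e^{-L}$, and it raises the potential by more than $\epsilon/(5L\,q(S))$. We spend $O(L^3/\epsilon)$ customers per unit of potential, so this step uses $O(L^4n^2/\epsilon)$ customers.

Apply Lemma 6.1 again with $\delta=\epsilon/q(S)$. For $i\in S^0$, set $c_i(S)=q(S)\,\rho_i/\rho(S)$, so that $c_i(S)\asymp\phi_i(S)$. Let $S^+$ contain the products in $S^0$ with $c_i(S)\ge\epsilon/n$. This set is nonempty because the numbers $c_i(S)$ add up to $q(S)\in[\epsilon,1]$. The products in $S\setminus S^0$ have total choice probability $O(\delta\,Q(S))=O(\epsilon)$, and the products in $S^0\setminus S^+$ also have total choice probability $O(\epsilon)$. ■

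### 6.2 Estimating the Relative Weights

Since $\ln\phi_i(S)=\mu_i+\ln F(S)$, differences of logarithmic sales do not involve the acceptance rule. We estimate these differences by least squares on $O(nL)$ assortments. The logarithm of a count is biased, and the biases could accumulate across assortments, so we use harmonic numbers in its place.

**Proposition 6.3 (Relative Weights)** *There is a procedure that satisfies Part 2.*

*Proof:* We choose the assortments to sample, fit the mean utilities, and then transfer the estimates to all retained assortments.

*Choosing the assortments.* For a retained $S$, let $c$ have entries $c_i(S)$ on $S^+$ and zero elsewhere. With $e_i$ denoting the unit vectors, define

$$\Lambda_S=\mathrm{diag}(c)-\frac{cc^\top}{\|c\|}=\frac1{\|c\|}\sum_{i<j}c_i\,c_j\,(e_i-e_j)(e_i-e_j)^\top.$$

Let $E$ be the span of the ranges of these matrices. Start a list with at most $n$ retained assortments whose matrices have ranges spanning $E$. Let $\Lambda$ be the sum of the matrices in the list, and let $\Lambda^\dagger$ be its pseudoinverse. While some retained $S$ has $\mathrm{tr}(\Lambda^\dagger\Lambda_S)>1$, append $S$ to the list, allowing repetitions.

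Initially, $\Lambda$ is a graph Laplacian with edge weights of at least $\epsilon^2/n^2$, so its positive eigenvalues are at least $\epsilon^2/n^4$. Each addition at least doubles its determinant on $E$, because $\det(I+X)\ge1+\mathrm{tr}(X)$ for positive semidefinite $X$. With $k$ assortments in the list, its eigenvalues are at most $k$. Thus, $2^{k-n}\le(kn^4/\epsilon^2)^n$, and the loop ends with $k\lesssim nL$.

Let $R_{ij}=(e_i-e_j)^\top\Lambda^\dagger(e_i-e_j)$. For every retained $S$, the stopping condition says that $\sum_{i,j}c_i\,c_j\,R_{ij}\le2\,\|c\|$. By averaging, there is an anchor $b\in S^+$ with

$$\sum_{i\in S^+}c_i(S)\,R_{ib}\le2.\tag{9}$$

*Fitting the mean utilities.* Write the list as $S_1,\ldots,S_k$ and let $M=L^2(1/\epsilon^2+n/\epsilon)$. Offer each $S_\ell$ to an independent Poisson number of new customers with mean $M$. Given Part 1, the sales $X_{i\ell}$ are independent Poisson random variables with means $\nu_{i\ell}=M\phi_i(S_\ell)$. For $i\in S_\ell^+$, we have $\nu_{i\ell}\asymp M\,c_i(S_\ell)\ge L^2$. Let $y_\ell$ have entries $h(X_{i\ell})$ on $S_\ell^+$ and zero elsewhere, and set

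$$\widehat\mu=\Lambda^\dagger\sum_{\ell=1}^k\Lambda_{S_\ell}\,y_\ell.$$

With $\gamma_0$ denoting Euler's constant, let $\xi_{i\ell}=h(X_{i\ell})-\ln\nu_{i\ell}-\gamma_0$. On $S_\ell^+$, the vector $y_\ell$ equals $\mu+\xi_\ell$ plus a constant, and $\Lambda_{S_\ell}$ annihilates constants. Fix $p=e_i-e_j\in E$ and let $f_\ell=\Lambda_{S_\ell}\Lambda^\dagger p$. Then

$$p^\top(\widehat\mu-\mu)=\sum_{\ell}\sum_{a\in S_\ell^+}f_{a\ell}\,\xi_{a\ell},\qquad\sum_\ell\sum_{a\in S_\ell^+}\frac{f_{a\ell}^2}{c_a(S_\ell)}=R_{ij}.\tag{10}$$

The second equality uses the identity $\Lambda_S\,\mathrm{diag}(c)^\dagger\Lambda_S=\Lambda_S$.

If $X$ is Poisson with mean $\nu$, then the formula $h(X)=\int_0^1\frac{1-z^X}{1-z}\,dz$ gives

$$\mathbb E\{h(X)\}=\int_0^\nu\frac{1-e^{-y}}y\,dy=\ln\nu+\gamma_0+\int_\nu^\infty\frac{e^{-y}}y\,dy.$$

Hence, $|\mathbb E\{\xi_{a\ell}\}|\le e^{-L}$. Let $\xi'_{a\ell}$ equal $\xi_{a\ell}$ when $X_{a\ell}$ satisfies (6), and zero otherwise. These variables are independent. Since $|h(X)-\ln X-\gamma_0|\le1/X$ for $X\ge1$, they satisfy $|\xi'_{a\ell}|\lesssim\sqrt{L/(M\,c_a(S_\ell))}$. Since $h(X)\le X$, we have $\mathbb E\{\xi_{a\ell}^2\}\lesssim M^2$, and the Cauchy-Schwarz inequality gives $|\mathbb E\{\xi'_{a\ell}\}|\lesssim Me^{-L/2}$.

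By (10) and the Cauchy-Schwarz inequality, $\sum_{\ell,a}|f_{a\ell}|\le\sqrt{kR_{ij}}$. For large $C_0$, the mean of $\sum_{\ell,a}f_{a\ell}\,\xi'_{a\ell}$ is therefore at most $\sqrt{R_{ij}/M}$ in absolute value. By (10) and Hoeffding's inequality, this sum is within $O(L\sqrt{R_{ij}/M})$ of its mean with probability at least $1-2e^{-L}$. There are at most $n^2$ pairs, so we may assume that

$$|(\widehat\mu_i-\widehat\mu_j)-(\mu_i-\mu_j)|\ \lesssim\ \sqrt{R_{ij}}\ \min\big\{\epsilon,\sqrt{\epsilon/n}\big\}\qquad\text{whenever }e_i-e_j\in E.\tag{11}$$

*Transferring the estimates.* For a retained $S$ with anchor $b$, set $x_i(S)=e^{\widehat\mu_i-\widehat\mu_b}$ on $S^+$ and zero elsewhere. For $i\in S^+$, we have $e_i-e_b\in E$, and (9) gives $R_{ib}\le2n/\epsilon$. The error in (11) is then $O(1)$, so exponentiating yields $|x_i(S)\,v_b/v_i-1|\lesssim\epsilon\sqrt{R_{ib}}$. Therefore,

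$$v_b\,F(S)\,\Big\|x(S)-\frac{v_S}{v_b}\Big\|\ \lesssim\ \epsilon\sum_{i\in S^+}c_i(S)\sqrt{R_{ib}}+\sum_{i\in S\setminus S^+}\phi_i(S)\ \lesssim\ \epsilon,$$

where the last step uses (9), the Cauchy-Schwarz inequality and Part 1. Since $F(S)=Q(S)/V(S)$, this is (7). By (6), we used $O(kM)=O(L^3(n/\epsilon^2+n^2/\epsilon))$ customers. ■

## 7. Lower Bounds

Our lower bounds use the standard averaging argument of Auer et al. (2002), in the following form.

**Lemma 7.1 (Hidden Assortment)** *Suppose that there are $J\ge4$ feasible assortments and choice models $0,1,\ldots,J$. Model $j\ge1$ agrees with model $0$ except on assortment $j$, where the Kullback-Leibler divergence $\mathrm{KL}(0\,\|\,j)$ is at most $\kappa$. Under model $j$, assortment $j$ earns $\Delta$ more than every other one. If $T\le J/(32\kappa)$, then every policy has regret at least $5\Delta T/8$ under some model. Furthermore, every procedure that uses at most $T$ customers attains accuracy $\Delta/3$ with probability at most $3/8$ under some model.*

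*Proof:* Let $T_j$ count the offers of assortment $j$. By the chain rule, the divergence between the histories under models $0$ and $j$ is at most $\kappa\,\mathbb E_0\{T_j\}$. By Pinsker's and Jensen's inequalities, the total variation distances average at most $\sqrt{\kappa T/(2J)}\le1/8$ over $j$. Thus, $\mathbb E_j\{T_j\}/T$ averages at most $1/J+1/8\le3/8$, which gives the regret bound. The same average bounds the probability of naming $j$ correctly under model $j$, and estimates with accuracy $\Delta/3$ reveal $j$. ■

**Theorem 7.2 (Tightness)** *Let $n\ge4$ and consider the standard multinomial logit model. For every $T$, there are a feasible family and revenues in $[0,1]$ for which every policy has worst-case regret $\Omega(\min\{T,\sqrt{nT}+n^2\})$. For every $\eta\le1/12$, there is a feasible family for which attaining accuracy $\eta$ with probability $1/2$ requires $\Omega(n/\eta^2+n^2/\eta)$ customers.*

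*Proof:* We give two constructions, each with $\Delta\le1/4$, and use the one with the larger bound.

In the first, the feasible assortments are the singletons and all revenues are one. Each singleton sells with probability $1/2$, except that singleton $j$ sells with probability $1/2+\Delta$ under model $j$. Here, $J=n$ and $\kappa=4\Delta^2$. Taking $\Delta$ to be a small constant times $\min\{1,\sqrt{n/T}\}$ gives regret $\Omega(\min\{T,\sqrt{nT}\})$. Taking $\Delta=3\eta$ gives $\Omega(n/\eta^2)$ customers.

In the second, there are $\lfloor n/2\rfloor$ cheap products with revenue zero and as many expensive products with revenue one. A feasible assortment has one product of each kind, so $J=\lfloor n/2\rfloor^2$. Model $0$ gives weight $W^3$ to the cheap products and $W$ to the expensive ones. The model for a particular pair changes the weight of its cheap product to $(1-\Delta)W^2$ and that of its expensive product to $\Delta W^2$.

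As $W\to\infty$, customers always buy the cheap product, except that they buy the expensive product from this pair with probability $\Delta$. The limiting models satisfy Lemma 7.1 with $\kappa=2\Delta$. For a fixed number of customers, the histories converge in total variation, so the bounds hold with arbitrarily small loss for finite $W$. Taking $\Delta=1/4$ and considering the first $\min\{T,\lfloor J/16\rfloor\}$ customers gives regret $\Omega(\min\{T,n^2\})$ when $J\ge16$. The first construction covers the remaining values of $n$. Taking $\Delta=3\eta$ gives $\Omega(n^2/\eta)$ customers. ■

Lastly, we show that logit market shares alone do not explain our upper bounds. It matters that acceptance depends on the preferred products only through their number.

**Theorem 7.3 (Dependence on Identities)** *Let $n\ge4$ be even, and let all weights and revenues be one. Suppose that the acceptance probability can be any nonincreasing function of the set of products ranked above the best offered product. There are a feasible family and a horizon $T=2^{O(n)}$ for which every policy has worst-case regret $\Omega(2^{n/4}\sqrt T)$.*

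*Proof:* Let the feasible assortments be the $J=\binom n{n/2}\ge2^{n/2}$ sets of size $n/2$. Under model $0$, a customer accepts with probability $1/2$ if fewer than $n/2$ products rank above her best offered product, and otherwise she leaves. Under model $j$, she also accepts with probability $1/2$ when these products are exactly those outside assortment $j$.

All unoffered products rank above all offered ones with probability $1/J$. So every assortment sells with probability $\frac12-\frac1{2J}$, except that assortment $j$ sells with probability $\frac12$ under model $j$. The purchased product is always uniform on the assortment. Lemma 7.1 applies with $\Delta=1/(2J)$ and $\kappa=1/J^2$. At $T=\lfloor J^3/32\rfloor$, it gives regret $\Omega(J^2)=\Omega(\sqrt{JT})$. ■

## 8. Conclusions

Up to logarithmic factors, an unknown monotone response to utility and rank does not increase the worst-case cost of learning under logit preferences. In particular, a retailer can account for consideration depths without being able to estimate their distribution.

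Several questions remain. Our logarithmic exponents are large, and we have not tried to reduce them. Our procedure enumerates the feasible assortments, so a faster estimation procedure for structured families would be useful, keeping in mind that exact optimization is NP-hard even with known parameters (Bai et al. 2021). The $n^2$ term in the regret is necessary for some feasible families, but we do not know whether it is necessary under a cardinality constraint. For a cardinality limit of at most $n/4$, the lower bound of Chen and Wang (2018) matches our upper bound, up to logarithmic factors, once $T\ge n^3$.

## References

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research* **67**(5) 1453–1485.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* **32**(1) 48–77.

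Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**(1) 97–114.

Bai, Y., J. Feldman, H. Topaloglu, L. Wagner. 2021. Assortment optimization under the multinomial logit model in the presence of endogenous consideration sets. Working paper. Published in 2024 as: Assortment optimization under the multinomial logit model with utility-based rank cutoffs. *Operations Research* **72**(4) 1453–1474.

Chen, X., C. Shi, Y. Wang, Y. Zhou. 2021. Dynamic assortment planning under nested logit models. *Production and Operations Management* **30**(1) 85–102.

Chen, X., Y. Wang. 2018. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* **46**(5) 534–537.

Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. 2026. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

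Diakonikolas, I., D. M. Kane, A. Stewart. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. *Conference on Learning Theory*.

Grassberger, P. 2003. Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Hendrickx, J. M., A. Olshevsky, V. Saligrama. 2020. Minimax rate for learning from pairwise comparisons in the BTL model. *International Conference on Machine Learning*.

Lattimore, T., C. Szepesvári, G. Weisz. 2020. Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

Li, S., Q. Luo, Z. Huang, C. Shi. 2025. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research* **73**(1).

Rusmevichientong, P., Z.-J. M. Shen, D. B. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* **58**(6) 1666–1680.

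Sauré, D., A. Zeevi. 2013. Optimal dynamic assortment planning with demand learning. *Manufacturing & Service Operations Management* **15**(3) 387–404.

Zhang, Y., Y. Han, H. Shan, J. Blanchet, Z. Zhou. 2026. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
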